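\documentclass[pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,braket}

\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{The}{Theorem}
\newtheorem{Cor}{Corollary}

\newcommand{\eM}{\mbox{$\epsilon$-machine}}
\newcommand{\eMs}{\mbox{$\epsilon$-machines}}
\newcommand{\Cmu}{C_\mu}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Occam's Quantum Razor Cuts Both Ways:\\
Every Positive, Eventually Constant Advantage Curve Occurs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Encoding a process' causal states in q-machine codewords of length $L$ saves
$\Cmu - C_q(L)$ over the classical communication cost. We ask which functions
of $L$ arise as this saving. For finite-state processes of finite cryptic order,
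with no bound on state or alphabet size, the answer is the zero sequence and
all positive, eventually constant sequences. Each is attained exactly. In
particular, a process of any statistical complexity can save nearly a quarter
of it at $L=1$ and arbitrarily little at every greater length. Binary processes
approximate the same curves, outside short transition windows, once $L$ is
rescaled. The mechanism is a hash function in characteristic two for which
forgetting a single bit multiplies the quantum cost by nearly $4/3$.
\end{abstract}

\maketitle

\section{Introduction}

To hand over her prediction of a stochastic process, Alice must tell Bob which
causal state it occupies. Over a classical channel this costs the statistical
complexity $\Cmu$ \cite{Crut12}. Gu \emph{et al.} found that nonorthogonal
quantum states can lower the cost \cite{Gu12}. Mahoney, Aghamohammadi, and
Crutchfield extended that construction to the \emph{q-machines}, one for each
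codeword length $L$, with costs $C_q(L) \leq \Cmu$ \cite{Maho16}. Riechers
\emph{et al.} then expressed the codeword overlaps in closed form and so made
the entire curve $L \mapsto C_q(L)$ easy to compute \cite{Riec15}. Their
examples have distinctive shapes. Golden Mean curves fall almost linearly and
then stop. Lollipop curves roll off into a periodically modulated exponential
tail.

This invites the inverse question: \emph{which curves are possible?} There is
reason to expect strong constraints. All overlaps are nonnegative, none
decreases with $L$, and all are generated by powers of one substochastic
matrix. Stationarity also ties the lengths together, since a merger of state
paths $L$ steps ahead is, one step later, a merger $L-1$ steps ahead. At the
least, one expects some fraction of the advantage won at a short length to
survive at long ones. The matter has practical weight, since later work
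commonly takes the $L=\infty$ construction as \emph{the} q-machine
\cite{Bind18,Loom18}.

We show that no such constraint exists. Among finite-state processes of finite
cryptic order, over arbitrary finite alphabets, the advantage
$\Delta(L) = \Cmu - C_q(L)$, $L \geq 1$, can be any positive and eventually
constant sequence. The only other possibility is that it vanishes identically.
We can prescribe $\Cmu$ as well, subject to explicit inequalities. For
instance, there is a process with exactly:
\begin{align*}
\Cmu = 1000~, \quad C_q(1) = 751~, \quad C_q(2) = C_q(\infty) = 999.999~.
\end{align*}

The closest earlier work concerns the sign of a single step.
References~\cite{Maho16,Riec15} leave the monotonicity of $C_q(L)$ open and
report numerical evidence in its favor. The obstacle noted in
Ref.~\cite{Maho16} is Jozsa and Schlienz's discovery that increasing all
overlaps in a three-state ensemble can increase its entropy \cite{Jozs00}. It
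is also known that models with additional phases can beat the q-machine
\cite{Loom18,Liu18}. These results do not show that an entire advantage can be
undone, which the inverse problem requires, and here no phases are available.

Several ingredients have their own history. The form of the question follows
Greenbaum, Pt\'ak, and Strako\v{s}'s inverse problem for the convergence curves
of a linear solver \cite{Gree96}. We use universal hashing \cite{Cart79} and
the low-dimensional, nearly orthogonal states of quantum fingerprinting
\cite{Buhr01}. Splitting a mixture into ``sum'' and ``difference'' parts is the
device of Linden, Popescu, and Smolin \cite{Lind06}. Our use of squaring was
suggested by constructions of small Kakeya sets over finite fields
\cite{Kopp11}.

The next section fixes notation. We then introduce the hash function and a
process that displays its effect. Erasing the hash outputs on a schedule gives
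a family of elementary curves, which we combine into a prescribed one. Finally,
we bound how fast the cost can change and treat binary alphabets. Two longer
proofs are in the appendices.

\section{Machines and Their Costs}

\subsection{$\epsilon$-Machine}

All machines here are edge-emitting hidden Markov models with finitely many
states and a finite alphabet $\A$. They are strongly connected and
\emph{unifilar}: a state $\sigma$ and a word $w$ that it can generate determine
the final state $\sigma w$.

\begin{Def}
Such a machine is an \emph{\eM} if no two of its states give the same
distribution over future words.
\end{Def}

Its states are then the causal states of the stationary process it generates
\cite{Trav11}. With $\boldsymbol{\pi}$ the stationary distribution,
$\Cmu = H[\boldsymbol{\pi}]$. Logarithms are base two.

An \emph{$L$-merge} is a pair of state paths that generate the same length-$L$
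word and coincide for the first time at their ends. The \emph{cryptic order} is
the largest $L$ for which an $L$-merge exists \cite[Lemma~1]{Riec15}. It is
zero if there are none. The \emph{Markov order} is the number of most recent
symbols needed to determine the current state.

\subsection{q-Machine}

The length-$L$ signal states, their ensemble, and its cost are:
\begin{align*}
\ket{\eta_\sigma(L)} = \sum_{w \in \A^L} \sqrt{\Pr(w|\sigma)}
  \ket{w}\ket{\sigma w}~, \quad
\rho(L) = \sum_\sigma \pi_\sigma \ket{\eta_\sigma(L)}\bra{\eta_\sigma(L)}~, \quad
C_q(L) = S(\rho(L))~,
\end{align*}
where $S$ is the von Neumann entropy. Thus $C_q(0) = \Cmu$, and:
\begin{align}
\braket{\eta_\sigma(L) | \eta_{\sigma'}(L)}
 = \sum_{w \in \A^L} \sqrt{\Pr(w|\sigma)\Pr(w|\sigma')}\;
   \ind[\sigma w = \sigma' w]~.
\label{eq:overlap}
\end{align}
These formulas also make sense when some states predict identically. We use
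them for such machines as an intermediate step.

The overlaps are nondecreasing in $L$ and are constant from the cryptic order
onward \cite[Thm.~1]{Riec15}. The Gram matrix $G(L)$, with entries
$\sqrt{\pi_\sigma \pi_{\sigma'}}\braket{\eta_\sigma(L)|\eta_{\sigma'}(L)}$, has
the same nonzero spectrum as $\rho(L)$ \cite{Jozs00}. We also need the standard
mixing bounds \cite{Niel00}:
\begin{align}
\sum_i p_i S(\rho_i) \;\leq\; S\Bigl(\sum_i p_i \rho_i\Bigr)
 \;\leq\; \sum_i p_i S(\rho_i) + H[\mathbf{p}]~.
\label{eq:mixing}
\end{align}
For positive $p_i$, the upper bound is an equality if and only if the $\rho_i$
have orthogonal supports.

\section{Overlaps from Hashing}

Suppose a machine holds a key, emits a random seed, and retains only a hash of
the key. By Eq.~\eqref{eq:overlap}, the overlap of two keys is the probability
that their hashes collide. If part of the hash is erased later, longer
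codewords see the collisions of a coarser hash. We seek a hash whose entropy
falls and then recovers as it is coarsened.

\subsection{Mask, Sign, and Hash}

Let $\F$ be the field with $Q = 2^r$ elements, and let $\Tr : \F \to \F_2$ be
the field trace. A \emph{key} is a pair $a = (y,z) \in \F^t \times \F^t$. A key
has $\ell = 2rt$ bits, and there are $n = 2^\ell$ keys. A \emph{seed} is a
uniformly random $\omega = (\alpha,\beta,\gamma,\delta) \in (\F^t)^4$. From
these we compute three \emph{registers}, called the mask, the sign, and the
hash:
\begin{align}
m = \gamma\cdot y + \delta\cdot z~, \qquad
s = \Tr(\beta\cdot y)~, \qquad
h = (\alpha\cdot y + \beta\cdot z)^2 + \alpha\cdot z~.
\label{eq:registers}
\end{align}
Together they occupy $2r+1$ bits. Squaring is additive in characteristic two,
so each register is an additive function of the key.

For a set $\Reg$ of registers, let $K_\Reg(a,a')$ be the probability that keys
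$a$ and $a'$ agree on every register in $\Reg$. With no registers, $K_\emptyset$
is the all-ones matrix $J$. For $\lambda \in \F$, define:
\begin{align*}
E_\lambda(a,a') = \ind[\,y + \lambda z = y' + \lambda z'\,]~.
\end{align*}

\begin{Lem}
\label{lem:collide}
The collision matrices are:
\begin{align*}
K_{h} = \Bigl(1-\frac1Q\Bigr) I + \frac1Q J~, \qquad
K_{sh} = \frac12 K_h + \frac{1}{2Q}\sum_{\lambda\in\F} E_\lambda~, \qquad
K_{msh} = \Bigl(1-\frac1Q\Bigr) I + \frac1Q K_{sh}~.
\end{align*}
\end{Lem}

\begin{proof}
By additivity, $K_\Reg(a,a')$ is the probability that the registers in $\Reg$
vanish on the key $a+a'$. Write this key as $(y,z)$. All the diagonal entries
equal one, so assume $(y,z) \neq 0$.

If $z \neq 0$, then $\beta\cdot z$ is uniform given $\alpha$. Since squaring
permutes $\F$, the hash $h$ is uniform. If $z = 0$, then
$h = (\alpha\cdot y)^2$ is again uniform. This gives $K_h$. The mask is uniform
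and independent of $(s,h)$, which gives $K_{msh}$.

For $K_{sh}$, put $\chi(u) = (-1)^{\Tr u}$, so that $\chi(u^2) = \chi(u)$.
Orthogonality of characters gives
$\ind[h=0] = Q^{-1}\sum_\lambda \chi(\lambda^2 h)$. Hence:
\begin{align*}
(-1)^s\,\ind[h=0]
 &= \frac1Q \sum_\lambda \chi\bigl(\beta\cdot y
    + \lambda(\alpha\cdot y + \beta\cdot z) + \lambda^2 \alpha\cdot z\bigr) \\
 &= \frac1Q \sum_\lambda \chi\bigl((\beta+\lambda\alpha)\cdot(y+\lambda z)\bigr)~.
\end{align*}
Averaging over the seed turns the $\lambda$th character into
$\ind[y+\lambda z = 0]$. Now use $\ind[s=0] = \bigl(1+(-1)^s\bigr)/2$.
\end{proof}

Each $E_\lambda$ has rank only $\sqrt{n}$. While the sign is retained, then,
half of the ensemble's weight lies in a very small subspace. Erasing the sign
removes that concentration. Retaining the mask dilutes it by a factor $Q$.

\begin{Lem}
\label{lem:entropy}
Let $e_{msh} = 1$, $e_{sh} = 3/4$, $e_h = 1$, and $e_\emptyset = 0$. For each
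of these four register sets:
\begin{align}
e_\Reg\,\ell - \frac{\ell}{Q} \;\leq\; S(K_\Reg/n)
 \;\leq\; e_\Reg\,\ell + \frac r2 + 1~.
\label{eq:entropy}
\end{align}
\end{Lem}

\begin{proof}
The state $J/n$ is pure. The states $K_h/n$ and $K_{msh}/n$ contain $I/n$ with
weight $1-1/Q$. By Eq.~\eqref{eq:mixing}, their entropies lie between
$(1-1/Q)\ell$ and $\ell$.

Each $E_\lambda$ consists of $Q^t$ equal all-ones blocks. So $E_\lambda/n$ is a
state of rank $Q^t$ and entropy $\ell/2$. The average of these $Q$ states has
entropy at least $\ell/2$. Its rank is at most $Q^{t+1}$, so its entropy is at
most $\ell/2 + r$. Finally, $K_{sh}/n$ is the equal mixture of this average
with $K_h/n$, and Eq.~\eqref{eq:mixing} gives both bounds.
\end{proof}

For large $r$ and $t$, erasing the mask, the sign, and the hash in turn
therefore takes the cost per key bit through approximately $1$, $3/4$, $1$, and
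$0$. No overlap decreases along the way.

\subsection{Forgotten Sign Process}

The middle step already appears in a simple process. Its states are pairs
$(a,b)$ of a key and a bit. From $(a,b)$, draw a seed $\omega$, a uniform new
key $a'$, and a coin toss $x$ with bias $p_b$, where $p_0 \neq p_1$ lie in
$(0,1)$. Compute $s$ and $h$ from $a$ and $\omega$. Emit the symbol
$(\omega,h,a',x)$ and move to $(a',s)$.

This machine is unifilar and strongly connected, and its states have distinct
next-symbol distributions. In the stationary distribution, $a$ is uniform and
independent of $b$. Hence $\ell \leq \Cmu \leq \ell+1$.

Let $\kappa = \sqrt{p_0p_1} + \sqrt{(1-p_0)(1-p_1)}$, and let $\Gamma$ be the
$2\times2$ matrix with unit diagonal and off-diagonal entries $\kappa$. Paths
merge in one step when both $h$ and $s$ agree. If only $h$ agrees, they merge
one step later, with an extra factor $\kappa$. The overlap matrix is therefore:
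\begin{align*}
K_{sh}\otimes\Gamma \quad (L=1)~, \qquad
\bigl(\kappa K_h + (1-\kappa)K_{sh}\bigr)\otimes\Gamma \quad (L\geq2)~.
\end{align*}
As $\kappa \to 1$, the two costs tend to $S(K_{sh}/n)$ and $S(K_h/n)$. For
$r=t=8$ and sufficiently similar coins, Lemma~\ref{lem:entropy} gives:
\begin{align*}
128 \leq \Cmu \leq 129~, \qquad C_q(1) < 102~, \qquad C_q(\infty) > 127~.
\end{align*}
Letting one more bit merge costs more than $25$ qubits.

\section{Prescribed Communication Costs}

We now pass from one rise to a whole curve. For a sequence
$c = (c_0,\ldots,c_k)$ with $k \geq 1$, the rise still to come at length $L$ is:
\begin{align*}
V_L = \sum_{i=L}^{k-1} \max(c_{i+1}-c_i,\,0)~.
\end{align*}

\begin{Def}
The sequence $c$ is \emph{admissible} if $4V_0 < c_0$ and
$3V_L < c_L < c_0$ for $1 \leq L \leq k$.
\end{Def}

For example, every positive nonincreasing sequence with $c_1 < c_0$ is
admissible.

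\begin{The}
\label{thm:exact}
For every admissible $(c_0,\ldots,c_k)$ there is a finite-state \eM, over a
finite alphabet depending on $c$, with:
\begin{align*}
C_q(L) = c_{\min(L,k)} \quad \text{for all } L \geq 0~.
\end{align*}
It has cryptic order $k$ and Markov order at most $k+1$.
\end{The}

The proof occupies the next two subsections.

\subsection{Erasure Schedules}

A \emph{schedule} $\tau$ is a triple $\tau_1 \leq \tau_2 \leq \tau_3$ in
$\{1,\ldots,k,\infty\}$. It lists the times at which the mask, the sign, and
the hash are erased. Let $\Reg_\tau(L)$ be the set of registers whose erasure
time exceeds $L$. The schedule's \emph{profile} is the vector with entries:
\begin{align}
p_\tau(L) = e_{\Reg_\tau(L)}
 = 1 - \tfrac14\ind[\tau_1\leq L] + \tfrac14\ind[\tau_2\leq L]
     - \ind[\tau_3\leq L]~, \qquad 0 \leq L \leq k~.
\label{eq:profile}
\end{align}
Call $\tau$ \emph{plain} if $\tau_1=\tau_2=\tau_3$. The $k+1$ plain profiles
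are the step functions $\ind[L<\tau_3]$. They form a basis of
$\mathbb{R}^{k+1}$.

\begin{Lem}
\label{lem:decompose}
Every admissible sequence can be written as $c = \sum_\tau u_\tau p_\tau$, with
all $u_\tau \geq 0$ and with $u_\tau > 0$ for every plain $\tau$.
\end{Lem}

\begin{proof}
See App.~\ref{app:decompose}.
\end{proof}

Fix such a decomposition, and discard the schedules with $u_\tau = 0$.

\subsection{Flower Process}

The Flower machine has one \emph{hub} state and one \emph{petal} for each
schedule $\tau$. A petal has levels $0,\ldots,k$. Its level-$0$ states are the
keys. For $i \geq 1$, its level-$i$ states are the attainable contents of the
registers $\Reg_\tau(i)$.

Choose positive weights $\phi_\tau$ with $(k+2)\sum_\tau\phi_\tau < 1$, and put
$\phi_0 = 1-(k+1)\sum_\tau\phi_\tau$. Give each state below level $k$ a coin
with bias in $(0,1)$, using distinct biases within each level. The transitions
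are as follows.
\begin{enumerate}
\item With probability $\phi_\tau/(n\phi_0)$, the hub emits $(\tau,a)$ and
moves to key $a$ of petal $\tau$. With the remaining probability it emits an
idle symbol and stays.
\item A level-$0$ state draws a seed $\omega$ and a toss $x$ of its coin. It
emits $(\tau,0,\omega,x)$, computes the registers $\Reg_\tau(1)$, and moves to
level $1$.
\item A state at level $0<i<k$ emits $(\tau,i,x)$, where $x$ is a toss of its
coin. It retains the registers $\Reg_\tau(i+1)$ and moves to level $i+1$.
\item A level-$k$ state emits $(\tau,k,\text{its contents})$ and returns to the
hub.
\end{enumerate}

The machine is unifilar and strongly connected. No two states have the same
next-symbol distribution, so it is an \eM. The last $k+1$ symbols determine its
state.

Two distinct states share a symbol only if they lie in the same level $i<k$ of
the same petal. So no merge is longer than $k$. In the petal $\tau=(k,k,k)$,
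two keys that receive different hashes merge at exactly step $k$. The cryptic
order is therefore $k$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
It remains to choose the parameters so that $C_q(L)=c_L$ for $0\leq L\leq k$.

\emph{Dependence on the weights.} The hub has stationary probability $\phi_0$,
and each level of petal $\tau$ has probability $\phi_\tau$. The conditional
distribution within a level does not depend on the weights. Nor do the overlaps
within a level, since two paths starting there reach the hub together. Signal
states from different blocks (the hub and the individual levels) are orthogonal
at every $L$. The equality case of Eq.~\eqref{eq:mixing} gives:
\begin{align}
C_q(L) = H(\phi) + \sum_\tau \phi_\tau B_\tau(L)~, \qquad
H(\phi) = -\phi_0\log\phi_0 - (k+1)\sum_\tau \phi_\tau\log\phi_\tau~.
\label{eq:flower}
\end{align}
Here $B_\tau(L)$ is the sum of the entropies of the $k+1$ normalized level
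ensembles of petal $\tau$. It is independent of $\phi$.

\emph{The cost of a petal.} Suppose first that all coins are fair. Level $0$
has the uniform distribution. By Eq.~\eqref{eq:overlap}, its overlap matrix is
$I$ at $L=0$ and $K_{\Reg_\tau(L)}$ for $1\leq L\leq k$. Its entropy is thus
given by Lemma~\ref{lem:entropy}. Every other level has at most $2^{2r+1}$
states, and so entropy at most $2r+1$.

For given $r$ and $t$, take the distinct biases so close to $1/2$ that each
level-$0$ entropy changes by at most one bit. This is possible by continuity.
Then $b_\tau = B_\tau/\ell$ satisfies:
\begin{align}
|b_\tau(L) - p_\tau(L)| \leq \frac1Q + \frac{r/2+2+k(2r+1)}{2rt}~.
\label{eq:petalerror}
\end{align}
The right side tends to zero as $r=t\to\infty$.

\emph{Removing the error.} Let $\theta_0>0$ be half the coefficient of the
constant profile $p_{(\infty,\infty,\infty)}$ in the decomposition of $c$. For
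$0\leq\theta\leq\theta_0$, consider the equations:
\begin{align}
\sum_\tau v_\tau(\theta)\, b_\tau(L) = c_L - \theta~, \qquad 0\leq L\leq k~.
\label{eq:linear}
\end{align}
Set $v_\tau=u_\tau$ for nonplain $\tau$, leaving $k+1$ unknowns. With $p_\tau$
in place of $b_\tau$, the system is invertible. Its solution is $u$, except that
the coefficient of the constant profile is reduced by $\theta$. By
Eq.~\eqref{eq:petalerror}, for all large $r=t$ the actual system also has a
unique solution. This solution is affine in $\theta$, positive, and bounded
uniformly in $\theta$ and $r$.

Put $\phi_\tau(\theta)=v_\tau(\theta)/\ell$. These weights tend to zero
uniformly in $\theta$. For large $r=t$ they are therefore allowed weights, and
$0<H(\phi(\theta))<\theta_0$ throughout the interval. The continuous function
$H(\phi(\theta))-\theta$ is then positive at $0$ and negative at $\theta_0$.
At a zero of this function, Eqs.~\eqref{eq:flower} and \eqref{eq:linear} give
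$C_q(L) = \theta+(c_L-\theta) = c_L$.
\end{proof}

The proof shows why stationarity imposes so little. A late merger is indeed
seen at shorter lengths by the intermediate states. But those states hold only
$2r+1$ bits, while the merger changes the cost of the key by a fixed fraction
of $2rt$ bits.

\subsection{Advantage Curves}

We can now answer the opening question.

\begin{Cor}
\label{cor:classify}
A sequence $(d_L)_{L\geq1}$ is the advantage curve $\Delta(L)$ of some
finite-state, finite-alphabet \eM\ of finite cryptic order if and only if it is
identically zero, or is positive and eventually constant.
\end{Cor}

\begin{proof}
Finite cryptic order makes $\Delta$ eventually constant. By
Eq.~\eqref{eq:mixing}, $\Delta(L)\geq0$, with equality exactly when the signal
states are orthogonal. If there is a $1$-merge, some overlap is positive at
every $L\geq1$. If there is none, there is no merge of any length, and $\Delta$
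vanishes.

Conversely, a fair coin gives the zero sequence. If $d$ is positive and
constant from $k$ onward, set $c_L=c_0-d_L$ for $1\leq L\leq k$. The $V_L$ do
not depend on $c_0$, so $c$ is admissible when $c_0$ is large. Apply
Theorem~\ref{thm:exact}.
\end{proof}

In particular, the best codeword length can be any of $1,\ldots,k$, by any
margin. At infinite cryptic order, $\Delta$ is still nonnegative and convergent,
since the overlaps are monotone and bounded. So the uniform closure of the set
of all advantage curves is exactly the set of nonnegative convergent sequences.

\begin{Cor}
\label{cor:loss}
For every $C>0$ and $0<\varepsilon<C/8$, some finite-state, finite-alphabet
process of cryptic order two has:
\begin{align*}
\Cmu = C~, \qquad C_q(1) = \tfrac34C+\varepsilon~, \qquad
C_q(L) = C-\varepsilon \quad (L\geq2)~.
\end{align*}
\end{Cor}

\begin{proof}
Here $V_0=V_1=C/4-2\varepsilon$ and $V_2=0$, so the sequence is admissible.
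\end{proof}

\section{Costs over a Binary Alphabet}

The Flower's alphabet is large, and for abrupt curves it has to be. The next
proposition gives two limits on a single step. The second adapts an argument of
Ref.~\cite{Lind06}.

\begin{Prop}
\label{prop:limits}
For every \eM\ and every $L \geq 0$:
\begin{enumerate}
\item $|C_q(L+1)-C_q(L)| \leq \log|\A|$.
\item Suppose that the paths with any given length-$(L+1)$ word and final state
pass through at most $\nu$ states at time $L$. Then
$C_q(L+1)\leq\nu\,C_q(L)$.
\end{enumerate}
\end{Prop}

\begin{proof}
We have $\ket{\eta_\sigma(L+1)} = \sum_x\sqrt{\Pr(x|\sigma)}
\ket{x}\ket{\eta_{\sigma x}(L)}$. By stationarity, tracing the first symbol out
of $\rho(L+1)$ leaves $\rho(L)$. Subadditivity and the Araki--Lieb inequality
\cite{Niel00} bound the change in entropy by the entropy of the discarded
system. That is at most $\log|\A|$.

For the second claim, associate with each $w\in\A^L$, $x\in\A$, and state
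$\sigma'$ the vector whose $\sigma$ entry is
$\sqrt{\pi_\sigma\Pr(wx|\sigma)}\,\ind[\sigma w=\sigma']$. The outer products
of these vectors sum to $G(L)$. Group the nonzero vectors by the word $wx$ and
the final state $\sigma'x$. After padding with zeros, each group consists of
vectors $f_1,\ldots,f_\nu$ with disjoint supports.

Let $G_j$ be the sum, over all groups, of the outer product of
$\sum_l e^{2\pi i jl/\nu}f_l$ with itself. Disjointness gives each $G_j$ unit
trace. Also $G_0=G(L+1)$ and $G(L)=\nu^{-1}\sum_{j=0}^{\nu-1}G_j$. The lower
bound in Eq.~\eqref{eq:mixing} finishes the proof.
\end{proof}

Thus forgetting one bit can at most double the cost, while the Forgotten Sign
Process approaches a factor $4/3$. And over a fixed alphabet, a large change
must be spread over many lengths. Given that room, two symbols suffice.

\begin{The}
\label{thm:binary}
Let $(c_0,\ldots,c_k)$ be admissible and let $0<\varepsilon<1$. For every
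sufficiently large $N$ there is a finite-state \eM\ over $\{0,1\}$ such that:
\begin{align*}
|C_q(L)-c_j| &< \varepsilon
  \quad\text{for } 0\leq j<k \text{ and } jN\leq L\leq(j+1-\varepsilon)N~,\\
|C_q(L)-c_k| &< \varepsilon \quad\text{for } L\geq kN~.
\end{align*}
\end{The}

\begin{proof}
See App.~\ref{app:binary}.
\end{proof}

Applied to the sequences of Corollary~\ref{cor:loss}, this gives binary
processes with an arbitrarily large advantage at some finite length and an
arbitrarily small one at $L=\infty$.

\section{Conclusion}

We solved the inverse problem for the q-machine's advantage at finite cryptic
order. The main findings are that (i) every positive, eventually constant curve
occurs over some finite alphabet, (ii) an advantage of nearly $\Cmu/4$ can be
lost almost entirely in one step, and (iii) binary processes approximate the
same curves on a stretched length scale. Consequently, $C_q(\infty)$ guarantees
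no fixed fraction of the best advantage that the q-machines offer. Finding that
advantage requires the finite-$L$ costs of Ref.~\cite{Riec15}.

The machines built here are very large, and the Flower visits its petals
rarely. They say little about the small processes surveyed in
Ref.~\cite{Maho16}. The Forgotten Sign Process shows, though, that rare states
are not needed for a large loss.

Two questions remain. First, admissibility is a sufficient condition for
prescribing $\Cmu$ together with the advantage, and we do not claim that it is
necessary. The supremum of $C_q(\infty)/C_q(1)$ over finite-state processes is
at least $4/3$. Is it finite? Second, at infinite cryptic order we determined
the advantage curves only up to uniform approximation. Which infinite tails
occur exactly?

\appendix

\section{Decomposing a Cost Curve}
\label{app:decompose}

\begin{proof}[Proof of Lemma~\ref{lem:decompose}]
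The admissible sequences form an open set. We may therefore subtract a small
positive multiple of each plain profile and remain admissible. So it suffices
to write every admissible $c$ as a nonnegative combination of profiles.

Let $U_L$ and $D_L$ be the total rise and the total fall of $c$ between $0$ and
$L$. Then $c_L=c_0+U_L-D_L$ and $V_L=V_0-U_L$. For $1\leq L\leq k$, define:
\begin{align*}
Y_1(L) &= c_0-4V_0+4\min(D_L,V_0)~,\\
Y_2(L) &= c_0-4V_0+4U_L~,\\
Y_3(L) &= \max(D_L-V_0,\,0)~.
\end{align*}
All three are nondecreasing in $L$. We claim that:
\begin{align*}
c_0 \geq Y_1(L) \geq Y_2(L) \geq Y_3(L) \geq 0~.
\end{align*}
The outer inequalities are immediate. The second holds because $U_L\leq V_0$
and because $c_L<c_0$ gives $U_L<D_L$. For the third, $Y_2(L)>0$ since
$c_0>4V_0$, and:
\begin{align*}
Y_2(L)-(D_L-V_0) = c_L-3V_L > 0~.
\end{align*}

For $\xi\in(0,c_0)$, let $\tau_i(\xi)$ be the least $L\in\{1,\ldots,k\}$ with
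$Y_i(L)>\xi$, or $\infty$ if there is none. The inequalities above make
$\tau(\xi)$ a schedule. The set of $\xi$ with $\tau_i(\xi)\leq L$ has length
$Y_i(L)$. So Eq.~\eqref{eq:profile} gives, for $1\leq L\leq k$:
\begin{align*}
\int_0^{c_0} p_{\tau(\xi)}(L)\,d\xi
 &= c_0-\tfrac14\bigl(Y_1(L)-Y_2(L)\bigr)-Y_3(L)\\
 &= c_0+U_L-\min(D_L,V_0)-\max(D_L-V_0,\,0) = c_L~.
\end{align*}
At $L=0$ the integral is $c_0$. Take $u_\tau$ to be the length of
$\{\xi:\tau(\xi)=\tau\}$.
\end{proof}

\section{Binary Flower Process}
\label{app:binary}

Here we prove Theorem~\ref{thm:binary}. Keep the decomposition
$c=\sum_\tau u_\tau p_\tau$, and note that $\sum_\tau u_\tau=c_0$. Set:
\begin{align*}
r=\lceil\log N\rceil~, \qquad t=\lceil N^{2/3}\rceil~, \qquad
W=6rt~, \qquad T=kN+2r+1~.
\end{align*}
Take $N$ large enough that $W<\varepsilon N$. Implied constants below depend
only on the decomposition. We first build and analyze a machine whose states
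need not predict differently, and then perturb it into an \eM.

\subsection{Construction}

The hub either emits $0$ and stays, or emits $1$ and enters a fixed full binary
tree. The tree's leaves are the entry states of the petals. Its branching
probabilities select petal $\tau$ with probability $u_\tau/c_0$.

Each petal state includes a clock, which runs from $0$ to $T-1$. The registers
start at zero. Every step emits one bit, and there are four stages.
\begin{enumerate}
\item \emph{Load.} Emit $2rt$ fair bits and store them as the key coordinates
$(y_1,z_1),\ldots,(y_t,z_t)$.
\item \emph{Hash.} For $l=1,\ldots,t$ in turn, emit $4r$ fair bits and buffer
them as $(\alpha_l,\beta_l,\gamma_l,\delta_l)$. On the last of these bits, add
coordinate $l$'s contribution to each register in Eq.~\eqref{eq:registers}, and
erase both that coordinate and the buffer. By additivity, the registers are
complete at clock $W$.
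\item \emph{Wait.} Emit fair bits, without storing them, until clock $kN$. The
mask, sign, and hash are erased on arrival at clocks $\tau_1N$, $\tau_2N$, and
$\tau_3N$, respectively, when these are finite.
\item \emph{Report.} Emit the $2r+1$ register bits, with zeros in place of
erased registers. Then return to the hub.
\end{enumerate}
Keep only the reachable states. The machine is unifilar and strongly connected.

Call a key coordinate \emph{fresh} if it is fully loaded and none of its seed
bits has been drawn. Let $\ell_i$ be the number of bits in the fresh
coordinates at clock $i$, and put $M=\sum_i\ell_i$. Then $\ell_i=0$ for
$i\geq W$, and the load stage alone gives $M\geq2r^2t(t-1)$.

Since $T=o(M)$, we can choose the hub's exit probability so that the mean time
between exits is $M/c_0$. Each clock value of petal $\tau$ then has stationary
probability $u_\tau/M$.

\subsection{Entropy}

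A state's \emph{label} consists of everything except the values of its fresh
coordinates. The hub and the internal tree states are their own labels. A petal
label records the schedule, the clock, at most one other key coordinate, the
buffer, and the registers. Hence there are $O(T\,2^{8r})$ labels. The
probability of being away from the hub is $O(T/M)=O(N^{-1/3})$, and so:
\begin{align*}
H[\text{label}] = O(N^{-1/3}\log N)~.
\end{align*}
Let $\rho_g(L)$ be the signal ensemble conditioned on label $g$. By
Eq.~\eqref{eq:mixing}:
\begin{align}
0 \leq C_q(L)-\sum_g\Pr(g)\,S(\rho_g(L)) \leq H[\text{label}]~.
\label{eq:labels}
\end{align}

A label with no fresh coordinates has a single state and contributes zero to
the sum. Consider any other label, in petal $\tau$ at clock $i<W$. Given the
label, the fresh coordinates form a uniform key of $\ell_i$ bits. Two states
with this label emit bits with identical probabilities until the report stage.
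Along a common word, their registers differ only by the contributions of those
fresh coordinates that have since been hashed. There are three cases for their
overlap matrix.
\begin{itemize}
\item If $L\leq(1-\varepsilon)N$, no register has been erased by clock $i+L$.
The matrix is $K_{msh}\otimes I$. The first factor belongs to the fresh
coordinates hashed by that time, and the second to those still stored.
\item If $1\leq j<k$ and $jN\leq L\leq(j+1-\varepsilon)N$, then
$jN\leq i+L<(j+1)N$. All coordinates have been hashed, and the matrix is
$K_{\Reg_\tau(j)}$.
\item If $L\geq kN$, the paths have merged when the registers $\Reg_\tau(k)$
agree. Otherwise, they either remain in different states or have reported
different bits. The matrix is $K_{\Reg_\tau(k)}$.
\end{itemize}
Set $j=0$ in the first case and $j=k$ in the third. Applying
Lemma~\ref{lem:entropy} to keys of the relevant length gives, in all three:
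\begin{align*}
|S(\rho_g(L))-p_\tau(j)\,\ell_i| \leq \ell_i/Q+r/2+1~.
\end{align*}
Now sum over labels, using $\sum_i\ell_i=M$ and
$\sum_\tau u_\tau p_\tau(j)=c_j$:
\begin{align}
\Bigl|\sum_g\Pr(g)\,S(\rho_g(L))-c_j\Bigr|
 \leq c_0\Bigl(\frac1Q+\frac{W(r/2+1)}{M}\Bigr)
 = O\Bigl(\frac1Q+\frac1t\Bigr)~.
\label{eq:binaryerror}
\end{align}
For large $N$, both this error and $H[\text{label}]$ are below
$\varepsilon/3$.

\subsection{Minimality}

Fix such an $N$. In the report stage, allow the incorrect bit to lead to the
same next state as the correct one. Every state now has a successor on each
symbol. Perturb the probabilities of emitting $1$ so that they lie in $(0,1)$
and are all different. The result is an \eM\ on the same state set.

The stationary distribution varies continuously under this perturbation, and so
does each overlap at fixed $L$. Two states with the same label reach the hub
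simultaneously within $T$ steps, whatever bits are emitted. Their overlap is
therefore constant for $L\geq T$. Consequently, $\sum_g\Pr(g)S(\rho_g(L))$ is
continuous in the perturbation \emph{uniformly} in $L$.

For a small enough perturbation, both $H[\text{label}]$ and the left side of
Eq.~\eqref{eq:binaryerror} remain below $\varepsilon/2$.
Equation~\eqref{eq:labels} holds for the perturbed machine as well, and
Theorem~\ref{thm:binary} follows. \qed

\end{document}
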